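\documentclass[11pt]{amsart}
\usepackage{geometry,algorithm,algorithmic,amssymb}
\usepackage[numbers]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Global partitions in sparse and transitive networks]{The exact threshold for finding a global partition in sparse and transitive networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Large networks contain small transitive groups, and they also split into large parts. This paper determines how much the first kind of structure helps to find the second. Nodes carry one of two labels, which tend to agree along an arbitrary graph of strong ties: their law is any ferromagnetic Ising model with no external field. Weak ties are added from a Stochastic Blockmodel with bounded expected degree and signal-to-noise ratio $\lambda$. For independent labels, it is known that the partition can be estimated better than chance exactly when $\lambda>1$. Theorem 1 shows, under a mild integrability condition, that the general criterion is $\lambda\chi>1$. Here $\chi$ is, up to a truncation, the average over nodes of the sum of squared label correlations.

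Above this threshold, a spectral algorithm succeeds after $O(\log\log n)$ matrix products. At and below it, every estimator fails. The strong ties may form small blocks, overlapping cliques, lattices or expanders, and they need not resemble a tree at any scale. For partitions into two parts, this answers a question of Rohe and Qin on how spectral methods can exploit transitivity.
\end{abstract}
\maketitle

\section*{Introduction}

A social network has structure at two scales. At the small scale there are families, offices and circles of friends, which are full of triangles. At the large scale there are divisions, such as party or language, that run through the whole population. The scales are related, because members of a small group tend to fall on the same side of a large division.

Rohe and Qin \cite{RQ} showed that a sparse blockmodel can be transitive only if its blocks are small, and that counting triangles finds such blocks. They closed with the problem of the large scale: if each part of a large partition contains local structure, how can a global method such as spectral clustering make use of it? The classical theory of sparse partitions does not say. Its models are locally trees, and short cycles usually enter it as a nuisance.

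This paper solves the problem for two parts and arbitrary attractive local structure. The whole effect of that structure on the threshold is carried by one number $\chi\ge1$, which multiplies the signal-to-noise ratio. For example, suppose that the nodes form known groups of 30, and that each member sides with its group with probability $0.9$. Then the partition can be found with about one thirteenth of the signal that would otherwise be needed, and not with less.

The first part of the paper states the threshold. The second gives a spectral algorithm that attains it; its guarantee also covers local structure chosen by an adversary. The third explains why nothing does better. The proofs are in the appendix. Neither direction assumes the known result for independent labels.

\subsection{Preliminaries}

The nodes are $1,\dots,n$, and node $i$ has a hidden label $\sigma_i\in\{\pm1\}$. Fix distinct constants $a,b>0$. Given $\sigma$, the graph of \emph{weak ties} has an adjacency matrix $A$ with independent entries above the diagonal,
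\begin{equation}\label{sbm}
P(A_{ij}=1\mid\sigma)=\begin{cases}a/n&\text{if }\sigma_i=\sigma_j,\\ b/n&\text{otherwise.}\end{cases}
\end{equation}
Define
\[d=\frac{a+b}{2},\qquad \theta=\frac{a-b}{a+b},\qquad \lambda=d\theta^2=\frac{(a-b)^2}{2(a+b)}.\]
An estimator $\hat\sigma\in\{\pm1\}^n$ achieves \emph{weak recovery} if $\liminf_n\E(\hat\sigma^T\sigma/n)^2>0$. Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $|\cdot|$ is the length of a vector or the total mass of a measure.

\subsection{A model with strong and weak ties}

Following Granovetter \cite{Gra}, call the ties inside the local structure \emph{strong}. Agreement along them is described by the autologistic, or Ising, model \cite{Bes}.

\begin{definition}\label{model}
Let $V\supseteq\{1,\dots,n\}$ be a finite set, and let $J_{uv}\in[0,\infty]$ for each pair in $V$. In the \textbf{Stochastic Blockmodel with strong ties}, labels on $V$ are drawn with probability proportional to
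\[\exp\Big(\sum_{\{u,v\}}J_{uv}\sigma_u\sigma_v\Big),\]
and then weak ties on $\{1,\dots,n\}$ are drawn from \eqref{sbm}.
\end{definition}

An infinite coupling forces two labels to agree. The extra elements of $V$ are optional and can represent, for example, the leaning of a group. From now on $\sigma$ denotes $(\sigma_1,\dots,\sigma_n)$. The basic case is $J=\beta H$, where $H$ is the adjacency matrix of any graph of strong ties. The model may change arbitrarily with $n$. We assume that the two sides are balanced, meaning that $\bar\sigma=n^{-1}\sum_i\sigma_i\to0$ in probability. The estimator knows $a$, $b$ and $J$ and observes $A$. Corollary \ref{union} treats the case in which only the union of the strong and weak ties is seen.

\subsection{Previous research}

Four lines of work are closest to this paper.
\begin{enumerate}
\item For independent labels, Decelle et al.\ \cite{DKMZ} predicted the threshold $\lambda=1$. Mossel, Neeman and Sly \cite{MNS1} proved impossibility, and \cite{Mas,MNS2,BLM} gave algorithms based on self-avoiding or non-backtracking walks. Recent work reaches the threshold with the Bethe Hessian \cite{DM26} and attains the optimal accuracy robustly \cite{HHMRS}.
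\item Sharp thresholds are also known with degree corrections \cite{GLM1,GLM2}, with Gaussian covariates \cite{LS}, and for some hypergraph blockmodels \cite{SZ,GP}. In all of these the graph or hypergraph is locally a tree. The special case of Definition \ref{model} with small blocks that agree perfectly is close to the degree-corrected model, since each block can be contracted to a node.
\item Geometric blockmodels have many triangles \cite{GMPS,ABS}, and some spectral methods are designed to withstand geometric structure \cite{ABRS,PP}. These papers do not give an exact threshold for general local structure combined with long-range ties.
\item The form of the answer is natural in statistical physics. Long-range links order a lattice when their strength times a susceptibility exceeds one \cite{Has}. For spiked matrices with generative priors, Aubin et al.\ \cite{ALMKZ} derived a spectral method that uses the prior covariance. Stability calculations of this kind do not exclude recovery below the predicted point, and Proposition \ref{parity} shows that it can occur.
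\end{enumerate}

To my knowledge, Theorem \ref{main} is the first exact threshold for a sparse blockmodel that allows an arbitrary graph of local dependence. Its impossibility half borrows three tools: the correlation inequality of Ding, Song and Sun \cite{DSS}, the pinning lemma \cite{Mon,CKPZ}, and the Hamilton--Jacobi view of the sparse blockmodel due to Dominguez and Mourrat \cite{DoM}.

\section{The threshold in the presence of local structure}\label{sec:threshold}

Let $C=\E\sigma\sigma^T$ be the correlation matrix of the labels. Its eigenvalues $c_1,\dots,c_n$ are nonnegative and average to one. Define the \emph{susceptibility}
\[\chi=\lim_{L\to\infty}\lim_{n\to\infty}\chi_{n,L}\in[1,\infty],\qquad \chi_{n,L}=\frac1n\sum_kc_k\min(c_k,L).\]
We assume that the inner limits exist, which is always true along a subsequence. If $\|C\|$ is bounded, for instance because correlations are summable, then
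\[\chi=\lim_{n\to\infty}\frac1n\sum_{i,j}C_{ij}^2.\]
The truncation removes structure that is too rare to help. A single unanimous group of $\sqrt n$ nodes among independent ones doubles $n^{-1}\sum C_{ij}^2$, but it leaves $\chi=1$.

The impossibility result uses the condition
\begin{equation}\label{reg}
\lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\sum_{k:\,c_k>L}c_k\log(c_k/L)=0.
\end{equation}
It holds whenever $n^{-1}\sum C_{ij}^2$ is bounded, because $c\log(c/L)\le c^2/L$.

\begin{theorem}\label{main}
Consider the Stochastic Blockmodel with strong ties (Definition \ref{model}).
\begin{enumerate}
\item If $\lambda\chi>1$, then for every $\eta>0$ there are $c>0$ and a polynomial time algorithm such that $P(|\hat\sigma^T\sigma|\ge cn)\ge1-\eta$ for all large $n$.
\item If \eqref{reg} holds, then every estimator satisfies
\[\limsup_{n\to\infty}\E(\hat\sigma^T\sigma/n)^2\le c'\sqrt{(\lambda\chi-1)_+},\]
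where $c'$ depends only on $a$ and $b$.
\end{enumerate}
In particular, under \eqref{reg}, weak recovery is possible if and only if $\lambda\chi>1$.
\end{theorem}

So under \eqref{reg} the transition is continuous, and the statistical and computational thresholds coincide, whatever the shape of the strong ties. When $\chi=\infty$, any positive signal in the weak ties is enough.

\subsection{Implications for particular models}

If $J=0$, then $\chi=1$ and Theorem \ref{main} is the classical threshold.

Next take the small blocks of \cite{RQ}, each with $s$ nodes. Give each block a random side, and let each member defect from it independently with probability $\epsilon<1/2$. This is Definition \ref{model} with one extra element of $V$ per block. Two members of a block have correlation $(1-2\epsilon)^2$, so weak recovery is possible exactly when
\[\lambda\big(1+(s-1)(1-2\epsilon)^4\big)>1.\]

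The local structure need not fall into separate pieces. Let $H$ be a growing box in the triangular lattice, so that $H$ and $A$ together form a small-world network. For $\beta$ below the critical coupling, correlations decay exponentially \cite{ABF}. The criterion is then $\lambda\sum_x(\E\sigma_0\sigma_x)^2>1$, with correlations taken in the infinite lattice.

\subsection{The role of attraction}

The assumption $J\ge0$ restricts the type of dependence between labels. Some such restriction is necessary.

\begin{prop}\label{parity}
For every $a\ne b$ there is a label distribution, invariant under $\sigma\mapsto-\sigma$ and independent across blocks of bounded size, for which $C=I$ and weak recovery is possible.
\end{prop}

\section{Global clustering with transitivity}\label{sec:alg}

\subsection{The algorithm}

The algorithm takes the weak ties and a symmetric matrix $M$ that records the local evidence about which pairs agree. The signal and the size of $M$ are
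\[\alpha(M)=\frac{\sigma^TM\sigma}{n},\qquad f(M)=\frac{\|M\|_F^2}{n}.\]
For Theorem \ref{main}, the input is $C$ with its eigenvalues capped at $L$. Then $\alpha\approx\chi_{n,L}$ and $f\le\chi_{n,L}$.

The weak ties are split into independent batches, and each batch is used once. Splitting is an old device \cite{McS}, and it normally wastes a constant factor of the signal. The update below avoids that loss. A batch that carries an amount $\delta$ of the total signal $\lambda$ gives a matrix $Z$ with mean $\delta\sigma\sigma^T/n$. Replacing $M$ by $M+MZM$ turns $\alpha$ into about $\alpha+\delta\alpha^2$, and $f$ into about $f+\delta f^2$. These are Euler steps for $z'=z^2$. Started from $\chi$, that equation blows up at time $1/\chi$, which is the source of the threshold. Once $\alpha^2/f$ is large, a few very small batches square it repeatedly until it is of order $n$.

The tuning constants are $\lambda_1\in(0,\lambda)$, an integer $k_1$, and $w>0$.

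\begin{algorithm}
\caption{\texttt{Amplify}$(A,M)$}
\begin{algorithmic}
\STATE 1. Create $k_1$ early batches, each of weight $\delta=\lambda_1/k_1$. Create late batches $k=1,\dots,\lceil\log_2\log_2n\rceil+1$, of weights $\delta=(\lambda-\lambda_1)4^{-k}$. Place each weak tie independently in at most one batch, choosing a batch of weight $\delta$ with probability $\delta/\lambda$.
\STATE 2. For a batch with weight $\delta$ and adjacency matrix $A'$, set $Z_{ij}=\theta A'_{ij}-\delta/(\theta n)$ for $i\ne j$, and $Z_{ii}=\delta/n$.
\STATE 3. For each early batch in turn, replace $M$ by $M+MZM$.
\STATE 4. For each late batch in turn, replace $M$ by $MZM$.
\STATE 5. Let $v$ be a unit leading eigenvector of $M$. Return $\hat\sigma_i=\mathrm{sign}(\sqrt n\,v_i-wu_i)$, where the $u_i$ are independent and uniform on $[-1,1]$.
\end{algorithmic}
\end{algorithm}

\subsection{Global inference}

The guarantee needs no model for $\sigma$ or $M$. It involves one more quantity, which measures whether the size of $M$ is shared equally by the two sides:
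\[e(M)=\frac1n\sum_i\sigma_i(M^2)_{ii}.\]

\begin{theorem}\label{alg}
Fix $L,\eta>0$ and $z>1/\lambda$. There are tuning constants and $c>0$, depending only on $a,b,L,\eta,z$, with the following property. Let $\sigma$ and $M$ be any deterministic sequences of labels and symmetric matrices with
\[\|M\|\le L,\qquad\alpha(M)\ge z-o(1),\qquad f(M)\le z+o(1),\qquad e(M)=o(1).\]
If $A$ is drawn from \eqref{sbm}, then for all large $n$ the output of \texttt{Amplify}$(A,M)$ satisfies $|\hat\sigma^T\sigma|\ge cn$ with probability at least $1-\eta$.
\end{theorem}

As in the local model of \cite{RQ}, part of the network may therefore be chosen by an adversary.

\begin{corollary}
Let $H$ be a graph of bounded degree, chosen with knowledge of $\sigma$ but not of $A$. Suppose that the two sides have the same size and the same total degree in $H$, up to $o(n)$. Suppose also that the average degree of $H$ tends to $k$, and that the fraction of its ties joining equal labels tends to $(1+h)/2$. If $\lambda(1+kh^2)>1$, then \texttt{Amplify}$(A,I+hH)$ achieves weak recovery.
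\end{corollary}
\begin{proof}
Both $\alpha(I+hH)$ and $f(I+hH)$ tend to $1+kh^2$, and $e(I+hH)\to0$.
\end{proof}

In data, ties are rarely marked as strong or weak. Transitivity supplies the marks, through the triangle rule of \cite{RQ} with $cut=1$.

\begin{corollary}\label{union}
Let $J=\beta H$ with $\beta<\infty$ fixed, where $H$ has bounded degree and each of its ties lies in a triangle of $H$. Suppose that only the union of $H$ and $A$ is observed. Declare a tie strong if it lies in a triangle of the union, and weak otherwise. Then Theorem \ref{main}(1) still holds when the algorithm is run on these declared ties.
\end{corollary}

\section{Why no estimator does better}\label{sec:converse}

From the viewpoint of one node, a weak tie is a noisy hint about its label, and the quality of the hint depends on how well the other endpoint is known. This suggests a simpler experiment. Let $\nu$ be a finite measure on $[-1,1]$. Given $\sigma$, each node $v$ independently emits a Poisson process of \emph{marks} $y$ with intensity
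\begin{equation}\label{marks}
(1+\theta y\sigma_v)\,\nu(dy).
\end{equation}
The next theorem limits how far strong ties can amplify such hints. It plays the role that the subadditivity inequality of Evans et al.\ \cite{EKPS} plays on trees.

\begin{theorem}\label{amp}
Let $\sigma$ be as in Definition \ref{model}, let $\nu$ be symmetric about zero, and put $x=\theta^2\int y^2\,d\nu$. Then, for every $n$,
\[\E\,\big|\E(\sigma\mid\text{marks})\big|^2\le\tr\big(C\log(I+xC)\big).\]
\end{theorem}

If the posterior means have mean square $q$, then the weak ties act like marks with $x=\lambda q$. Theorem \ref{amp} then suggests $q\le\log(1+\lambda\chi q)$, which forces $q=0$ when $\lambda\chi\le1$. This reasoning is not yet a proof, because the strong ties may connect the whole network and the hints are not independent. The proof of Theorem \ref{main}(2) trades weak ties for marks by means of a maximum principle.

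\section{Discussion}

Transitivity makes small clusters easy to find. Theorem \ref{main} shows that it also makes large partitions easier to find, when labels tend to agree along the strong ties, and that the gain is exactly $\chi$. Only pair correlations enter, although the labels may be dependent at every order.

Several questions remain. The algorithm reaches the threshold, but it is not claimed to have the best accuracy above it. Corollary \ref{union} does not cover strong ties that lie in no triangle. I do not know whether \eqref{reg} can be removed. Finally, local evidence may be repulsive as well as attractive, as when a missing tie inside a group suggests disagreement. Theorem \ref{alg} applies to such evidence, but Proposition \ref{parity} shows that a converse cannot hold for all local structure.

\appendix
\section{Tools}

\subsection{Poisson ties}
Consider the multigraph whose counts $A_{ij}$, $i<j$, are independent given $\sigma$ and Poisson with means $(d/n)(1+\theta\sigma_i\sigma_j)$. For every $\sigma$, it is simple with probability at least some $p_0(a,b)>0$. Conditioned on being simple, it has independent edges with probabilities $a/(n+a)$ and $b/(n+b)$. This law has squared Hellinger distance $O(1/n)$ from \eqref{sbm}.

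Hence the mean of any $[0,1]$-valued quantity under \eqref{sbm} is at most $1/p_0$ times its mean under the multigraph, plus $o(1)$. This applies to the indicator that an algorithm fails, and to $(\hat\sigma^T\sigma/n)^2$. It therefore suffices to prove Theorem \ref{alg}, Theorem \ref{main}(2) and Proposition \ref{parity} for the multigraph, and we do so.

\subsection{Correlation inequalities}
Let $\E_h$ denote expectation after adding arbitrary real external fields $\sum_vh_v\sigma_v$ to the exponent in Definition \ref{model}. We use two published results. The FKG inequality \cite{FKG} says that increasing functions are nonnegatively correlated under $\E_h$. The main theorem of \cite{DSS}, specialized to one pinned node, says that
\[\E_h(\sigma_u\mid\sigma_v=1)-\E_h(\sigma_u\mid\sigma_v=-1)\le2\,\E_0(\sigma_u\sigma_v)\qquad\text{for every }h.\]
Both extend to infinite couplings by taking limits. The left side equals $2\Cov_h(\sigma_u,\sigma_v)/\Var_h(\sigma_v)$. Therefore
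\begin{equation}\label{dss}
0\le\Cov_h(\sigma_u,\sigma_v)\le\big(1-(\E_h\sigma_v)^2\big)\,C_{uv}.
\end{equation}

The first part of the next lemma is an argument of Newman \cite{New}.

\begin{lemma}\label{conc}
\textup{(i)} If flipping one label changes $G(\sigma)$ by at most $\kappa/n$, then $\Var G\le\kappa^2\Var(\bar\sigma)/4$.

\textup{(ii)} $\E|\sigma^TM\sigma-\tr(CM)|=o(n)$, uniformly over symmetric $M$ with $\|M\|\le1$.
\end{lemma}
\begin{proof}
(i) The two functions $\kappa\bar\sigma/2\pm G$ are increasing, so their covariance is nonnegative.

(ii) Let $G(\sigma)=\sigma^TM\sigma/n$. If $\sigma$ and $\sigma'$ differ on a fraction $D$ of the nodes, then $|G(\sigma)-G(\sigma')|\le4\sqrt D\le\epsilon+4D/\epsilon$. So $G$ is within $\epsilon$ of the function $\min_{\sigma'}\{G(\sigma')+4D(\sigma,\sigma')/\epsilon\}$. Apply (i) to this function, use $\Var(\bar\sigma)\to0$, and let $\epsilon\to0$.
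\end{proof}

\section{Proofs for Section \ref{sec:alg} and Theorem \ref{main}(1)}

\subsection{Proof of Theorem \ref{alg}}

By Poisson splitting, the batches are independent. For a batch of weight $\delta$,
\[Z=\frac\delta n\sigma\sigma^T+N.\]
Here $N$ is symmetric with zero diagonal. Its entries above the diagonal are independent and centered, with variances $(\delta/n)(1+\theta\sigma_i\sigma_j)\le2\delta/n$ and fourth moments $O(1/n)$. Expanding in these entries gives, for fixed matrices $P,Q$ of compatible shapes,
\begin{equation}\label{second}
\E\|PNQ\|_F^2\le\frac{4\delta}{n}\|P\|_F^2\|Q\|_F^2.
\end{equation}
For the current matrix $M$, write $\xi=M\sigma$ and $g=|\xi|^2/n$. Then
\[MZM=\frac\delta n\xi\xi^T+MNM.\]
Primes denote values after an update.

\begin{lemma}\label{step}
Let $\delta$ be fixed. Suppose that $M$ is deterministic, $\|M\|=n^{o(1)}$, the numbers $\alpha,f,g$ are bounded, and $e=o(1)$. For $M'=M+MZM$,
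\[\alpha'=\alpha+\delta\alpha^2+o_P(1),\qquad f'=f+\delta f^2+o_P(1),\qquad e'=o_P(1),\]
and $\E g'\le g\,((1+\delta\alpha)^2+4\delta f)$. Also $\|M'\|=n^{o(1)}$ with probability tending to one.
\end{lemma}
\begin{proof}
We have $\alpha'=\alpha+\delta\alpha^2+\xi^TN\xi/n$ and $M'\sigma=(1+\delta\alpha)\xi+MN\xi$. The claims on $\alpha'$ and $g'$ follow from \eqref{second}. The norm $\|Z\|$ is at most the largest degree plus a constant, hence at most $\log n$ with probability tending to one. This gives the claim on $\|M'\|$.

For $f'$ and $e'$, the term $\delta\xi\xi^T/n$ may be dropped. Its Frobenius norm is $\delta g=O(1)$, while that of the remainder is $O_P(\sqrt n)$. Let $S=\mathrm{diag}(\sigma)$, let $D$ be $I$ or $S$, and put $P=MDM$ and $Q=M^2$. Then
\[\tr\big(D(M+MNM)^2\big)=\tr(DM^2)+2\tr(MDM^2N)+\tr(PNQN).\]
The middle term is centered with variance $n^{o(1)}$. The last term has mean
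\[\frac\delta n\sum_{i\ne j}(1+\theta\sigma_i\sigma_j)(P_{ii}Q_{jj}+P_{ij}Q_{ij})=\frac\delta n\big(\tr P\tr Q+\theta\tr(SP)\tr(SQ)\big)+O(n^{o(1)}).\]
It is a quadratic form in the entries of $N$. Its square terms have total variance $O(n\|P\|^2\|Q\|^2)$, and its cross terms have total variance $O(n^{-2}\|P\|_F^2\|Q\|_F^2)$. Both are $o(n^2)$.

Finally, $\tr Q=nf$, $\tr(SQ)=ne=o(n)$, $|\tr(SP)|\le nf$ and $\tr P=\tr(DM^2)$. Hence
\[\tr(DM'^2)=(1+\delta f)\tr(DM^2)+o_P(n).\]
The choices $D=I$ and $D=S$ give the claims on $f'$ and $e'$.
\end{proof}

\textbf{Early batches.} Fix $\lambda_1\in(1/z,\lambda)$ and put $\lambda_2=\lambda-\lambda_1$. Choose $R$ with $4/R^2\le\eta/3$, and let $Y=3\cdot16^3R^2/\lambda_2$. With $\delta=\lambda_1/k_1$, define $z_0=z$ and $z_{j+1}=z_j+\delta z_j^2$. Then $1/z_{j+1}=1/z_j-\delta/(1+\delta z_j)$. If $z_{k_1}\le Y$, it follows that
\[0<\frac1{z_{k_1}}\le\frac1z-\frac{\lambda_1}{1+\lambda_1Y/k_1},\]
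which is false for large $k_1$. Fix $k_1$ with $z_{k_1}>Y$.

Initially $\alpha\le L$ and $g\le L^2$. Apply Lemma \ref{step} $k_1$ times, each time conditionally on the previous batches, and use Markov's inequality for $g$. For large $n$, with probability at least $1-\eta/3$, the early batches end with
\begin{equation}\label{handoff}
\alpha>0,\qquad\alpha^2/f\ge2Y/3,\qquad g/\alpha^2\le\Gamma,
\end{equation}
where $\Gamma$ depends only on $a,b,L,\eta,z$.

\textbf{Late batches.} Consider late batch $k$, so that $\delta=\lambda_24^{-k}$, and put $R_k=2^kR$. For the matrix $M$ entering this step, define
\[r=\frac{\alpha^2}{f},\qquad y_k=\frac{\lambda_2\,r}{16^{k+2}R^2},\qquad\gamma_k=\frac g{\alpha^2}.\]
Cauchy--Schwarz gives $\gamma_k\ge1$. Let $X=MNM$. By \eqref{second} and Markov's inequality, outside an event of conditional probability at most $12/R_k^2$,
\begin{equation}\label{noise}
\|X\|_F\le R_kf\sqrt{\delta n},\qquad|X\sigma|\le R_k\sqrt{\delta nfg},\qquad|\sigma^TX\sigma|\le R_kg\sqrt{\delta n}.
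\end{equation}
These failure probabilities sum to at most $\eta/3$. Assume \eqref{handoff}, and assume \eqref{noise} at every step. We claim that for large $n$ and all $k$,
\begin{equation}\label{induct}
\alpha>0,\qquad y_k\ge\min\big(2^{2^{k-1}},n^{3/4}\big),\qquad\gamma_k\le2\Gamma.
\end{equation}

For $k=1$ this follows from \eqref{handoff}. Suppose it holds up to step $k$. Since $2^k=O(\log n)$, we have $R_k\gamma_k/\sqrt{\delta n}\le n^{-1/3}$. Also $R_k/\sqrt{\delta r}=1/(16\sqrt{y_k})$. Applying \eqref{noise} to $M'=\delta\xi\xi^T/n+X$ gives
\[\alpha'\ge\delta\alpha^2(1-n^{-1/3}),\qquad\sqrt{g'}\le\delta\alpha\sqrt g\Big(1+\frac1{16\sqrt{y_k}}\Big),\qquad\|M'\|_F\le\delta g+R_kf\sqrt{\delta n}.\]
The first and third bounds imply
\[r'\ge\min\Big(\frac{\delta r^2}{16R_k^2},\frac{n}{16\gamma_k^2}\Big),\qquad\text{and so}\qquad y_{k+1}\ge\min(y_k^2,n^{3/4}).\]
The first and second, multiplied over the $O(\log\log n)$ steps so far, imply
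\[\gamma_{k+1}\le\Gamma\exp\Big(\frac18\sum_{j\le k}y_j^{-1/2}+o(1)\Big)\le2\Gamma,\]
because the sum is at most $2$. This proves \eqref{induct}.

\textbf{The eigenvector.} The matrix entering the last step has $y_k\ge n^{3/4}$, and hence $r\ge n^{3/4}$. In that step, the ratio of $\|X\|$ to the norm $\delta g$ of the rank one term is at most $R_k\sqrt n/(r\sqrt\delta)=o(1)$. So $v$ is within $o(1)$ of $\pm\xi/|\xi|$, and
\[|v^T\sigma|/\sqrt n\ge\alpha/\sqrt g-o(1)\ge(2\Gamma)^{-1/2}-o(1).\]
Take $w=3\sqrt{2\Gamma}$. Given $v$, the variables $w\hat\sigma_i$ are independent, with means $\sqrt n\,v_i$ clipped to $[-w,w]$. Clipping changes the $i$th value by at most $nv_i^2/w$. Thus the conditional mean of $\hat\sigma^T\sigma/n$ has absolute value at least $2/w^2-o(1)$, and its conditional variance is at most $1/n$. The theorem follows with $c=w^{-2}$. \qed

\subsection{Proof of Theorem \ref{main}(1)}
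Choose $L$ such that $z=\lim_n\chi_{n,L}>1/\lambda$, and let $M$ be $C$ with its eigenvalues capped at $L$. Then $f(M)\le\chi_{n,L}$ and $\E\alpha(M)=\chi_{n,L}$. Lemma \ref{conc}(ii) gives $\alpha(M)\to z$ in probability. The variable $e(M)$ is centered and $0\le(M^2)_{ii}\le L^2$, so Lemma \ref{conc}(i) gives $e(M)\to0$ in probability. Now apply Theorem \ref{alg} conditionally on $\sigma$.

It remains to compute $M$. After contracting infinite couplings, any ferromagnetic Ising model with no external field can be sampled to total variation error $\epsilon$ in time polynomial in its size and $1/\epsilon$ \cite{JS,RW}. Polynomially many samples estimate $C$ with Frobenius error $o_P(1)$. Capping eigenvalues does not increase Frobenius distances, so the estimated matrix also meets the conditions of Theorem \ref{alg}. \qed

\subsection{Proof of Corollary \ref{union}}
Here we work directly with \eqref{sbm}. Let $F$ be the set of weak ties that lie in a triangle of the union. The algorithm receives $H\cup F$ as strong ties and $A\setminus F$ as weak ties. Since $H$ has bounded degree, $\E|F|=O(1)$. Choose $k_0$ with $P(|F|>k_0)\le\eta/2$.

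There are $O(n^k)$ possible values $F_0$ of $F$ with $k\le k_0$ ties. To see this, link two endpoints of $F_0$ when their distance in $H$ is at most two. Every tie of $F_0$ lies in a triangle of $H\cup F_0$, so every linked class contains at least two of the $2k$ tie ends. There are thus at most $k$ classes, and each can be placed in $O(n)$ ways.

Fix such an $F_0$, and let $P'$ and $C'$ refer to the model with strong ties $H\cup F_0$. The two label distributions have densities with respect to each other bounded by $e^{2\beta k_0}$. So the labels are balanced under $P'$, and Lemma \ref{conc}(ii) gives $\tr((C'-C)M)=o(n)$ uniformly over $\|M\|\le1$. Thus $C'-C$ has trace norm $o(n)$. By Lidskii's inequality, $\chi_{n,L}$ changes by $o(1)$. The preceding proof now shows that the algorithm, tuned for an error $\eta'$, fails under $P'$ with probability at most $\eta'+o(1)$, uniformly in $F_0$.

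For any graph $A_0$ disjoint from $F_0$,
\[P(\sigma,\,A=F_0\cup A_0)\le O(n^{-k})\,P'(\sigma,\,A=A_0).\]
Summing over $F_0$ bounds the failure probability by $\eta/2+O(\eta')+o(1)$, with a constant that does not depend on $\eta'$. Choose $\eta'$ small. \qed

\section{Proofs for Section \ref{sec:converse} and the rest of Section \ref{sec:threshold}}

\subsection{Proof of Theorem \ref{amp}}
Assume $x>0$. Reveal the marks over time $\tau\in[0,1]$, so that those seen by time $\tau$ follow \eqref{marks} with $\tau\nu$ in place of $\nu$. Let $m$ and $\Sigma$ be the current posterior mean and covariance of $\sigma$. The posterior is the original Ising model with finite external fields, so \eqref{dss} applies to it.

The process $m$ is a martingale started at zero. A mark $y$ arrives at $v$ at rate $(1+\theta ym_v)\nu(dy)$, and it changes $m_u$ by $\theta y\Sigma_{uv}/(1+\theta ym_v)$. Hence
\[\frac{d}{d\tau}\E|m|^2=\E\sum_{u,v}\Sigma_{uv}^2\int\frac{\theta^2y^2}{1+\theta ym_v}\,\nu(dy).\]
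By the symmetry of $\nu$, the integral equals $\int\theta^2y^2(1-\theta^2y^2m_v^2)^{-1}d\nu$, which is at most $x/(1-m_v^2)$. Both inequalities in \eqref{dss} now give
\[\frac{d}{d\tau}\E|m|^2\le x\,\E\sum_{u,v}\Sigma_{uv}C_{uv}=x\tr(C\,\E\Sigma).\]

Divide the sum of the marks at $v$ by $\tau\theta\int y^2d\nu$. Given $\sigma$, the resulting statistics are independent, with means $\sigma_v$ and variances $1/(\tau x)$. The best linear estimator of $\sigma$ from them has error covariance $C(I+\tau xC)^{-1}$. The posterior mean does at least as well, so $\E\Sigma\preceq C(I+\tau xC)^{-1}$. Therefore
\[\E|m(1)|^2\le\int_0^1x\tr\big(C^2(I+\tau xC)^{-1}\big)\,d\tau=\tr\big(C\log(I+xC)\big).\qed\]

\subsection{Proof of Theorem \ref{main}(2)}
Assume $\chi<\infty$. Write $q$ for $1/n$ times the left side of Theorem \ref{amp}. We have
\[\log(1+xc)\le\log(1+x\min(c,L))+(\log(c/L))_+.\]
Jensen's inequality with weights $c_k/n$, together with \eqref{reg}, then gives $q\le\log(1+\chi x)+o(1)$. Thus, uniformly for bounded $x$,
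\begin{equation}\label{contract}
q+q^2/2\le\chi x+o(1).
\end{equation}

\textbf{A family of experiments.} Observe both weak ties, with $d$ replaced by $t\ge0$, and marks \eqref{marks} with a measure $\nu$ that need not be symmetric. Each possible observation corresponds to a function $\phi(\sigma)$, namely $\theta\sigma_i\sigma_j$ for a tie and $\theta y\sigma_v$ for a mark. The data $\mathcal D$ form a Poisson process with intensity $(1+\phi(\sigma))\Pi(d\phi)$. The measure $\Pi$ gives mass $t/n$ to each pair and places a copy of $\nu$ at each node. The likelihood ratio of $\mathcal D$ against the process with intensity $\Pi$ is
\[\mathcal Z=\sum_\sigma P(\sigma)\,e^{-\int\phi(\sigma)\,\Pi(d\phi)}\prod_{\phi\in\mathcal D}(1+\phi(\sigma)).\]
Let $K(t,\nu)=n^{-1}\E\log\mathcal Z\ge0$. Let $\langle\cdot\rangle$ denote posterior expectation, and define
\[\ell(u)=(1+u)\log(1+u)-u.\]
This function is convex, and $u^2/4\le\ell(u)\le u^2$ on $[-1,1]$.

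Suppose that $\Pi$ grows to $\Pi+\zeta\Pi'$. Given the current data, a point $\phi$ arrives at rate $(1+\langle\phi\rangle)\Pi'(d\phi)$ and multiplies $\mathcal Z$ by $1+\langle\phi\rangle$. Between arrivals, $\log\mathcal Z$ has drift $-\int\langle\phi\rangle\,d\Pi'$. So
\begin{equation}\label{deriv}
\frac{d}{d\zeta}\E\log\mathcal Z=\int\E\,\ell(\langle\phi\rangle)\,\Pi'(d\phi).
\end{equation}
This formula holds for any prior. By Jensen's inequality, \emph{its right side can only increase when more is observed}. In particular,
\begin{equation}\label{dt}
\partial_tK=\frac1{n^2}\sum_{i<j}\E\,\ell(\theta\langle\sigma_i\sigma_j\rangle)
\end{equation}
is nondecreasing in $t$.

For measures on $[-1,1]$, put $B(\mu,\rho)=\iint\ell(\theta yy')\,\mu(dy)\rho(dy')$, and let $\mu_j$ denote the $j$th moment of $\mu$. If $\mu$ is the law of $\langle\sigma_v\rangle$ for a uniform node $v$, then by \eqref{deriv} the derivative of $K$ in a direction $\nu'$ is $B(\nu',\mu)$. For a symmetric signed measure $\omega$, the Taylor series of $\ell$ gives
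\begin{equation}\label{psd}
B(\omega,\omega)=\sum_{j\ge1}\frac{\theta^{2j}\omega_{2j}^2}{2j(2j-1)}\ge\frac{\theta^2\omega_2^2}{2}.
\end{equation}

\textbf{Concentration.} Uniformly for bounded $t$ and $|\nu|$,
\begin{equation}\label{fe}
\Var(n^{-1}\log\mathcal Z)\to0.
\end{equation}
Indeed, adding one point to $\mathcal D$ changes $\log\mathcal Z$ by at most $-\log(1-|\theta|)$, and the total intensity is $O(n)$. The Poincar\'e inequality for Poisson processes bounds the variance given the true labels by $O(1/n)$. Flipping one true label changes the intensity by $O(1)$ in total variation. It therefore changes the conditional mean of $n^{-1}\log\mathcal Z$ by $O(1/n)$, and Lemma \ref{conc}(i) applies.

\begin{lemma}\label{kl}
For every $t_1>0$, $\ \limsup_nK(t_1,0)\le4\theta^2t_1(\theta^2t_1\chi-1)_+^2$.
\end{lemma}

\begin{proof}
Fix $T>t_1$ and $\epsilon\in(0,1)$. Over $t\in[0,t_1]$ and finite symmetric measures $\nu$, maximize
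\[\Psi(t,\nu)=K(t,\nu)-\frac{B(\nu,\nu)}{2(T-t)}-\epsilon|\nu|-2\epsilon t.\]
By \eqref{deriv}, $K(t,\nu)\le\theta^2(t+\nu_2)$. With \eqref{psd}, this shows that $\Psi$ is at most a constant minus $\epsilon|\nu|$. For fixed $n$, $\Psi$ is continuous in $t$ and in the weak topology on $\nu$, so a maximizer $(t,\nu)$ exists. Put $\rho=\nu/(T-t)$. Let $\mu$ be the law of $\langle\sigma_v\rangle$ at the maximizer, for a uniform node $v$. It is symmetric, because the experiment is invariant under negating all labels and marks.

\emph{Step 1: $\rho$ is close to $\mu$.} Moving $\nu$ in the direction $\mu$, and rescaling $\nu$, give respectively
\[B(\mu,\mu)\le B(\mu,\rho)+\epsilon,\qquad B(\rho,\mu)=B(\rho,\rho)+\epsilon|\rho|.\]
Hence $B(\mu-\rho,\mu-\rho)\le\epsilon(1-|\rho|)$. By \eqref{psd},
\begin{equation}\label{close}
|\rho|\le1,\qquad|\mu_2-\rho_2|\le\sqrt{2\epsilon}/|\theta|.
\end{equation}

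\emph{Step 2: a bound on increments.} Let $[y]$ be the unit mass at $y$, let $\zeta\in(0,1)$, and put $\Delta_y=K(t,\nu+\zeta[y])-K(t,\nu)$. Symmetry gives $\Delta_y=\Delta_{-y}$. The monotonicity in \eqref{deriv} gives
\[\Delta_y+\Delta_{-y}\le K(t,\nu+\zeta[y]+\zeta[-y])-K(t,\nu).\]
The enlarged measure on the right is symmetric, so maximality yields
\begin{equation}\label{incr}
\Delta_y/\zeta\le B([y],\rho)+\epsilon+\zeta/(T-t_1).
\end{equation}

\emph{Step 3: pinning.} Choose $k$ uniformly from $\{0,\dots,\lceil\sqrt n\rceil-1\}$, and reveal the labels of $k$ independent uniform nodes. Let $\mathcal G$ consist of this information and $\mathcal D$. For a fixed node $i$, the successive revealed labels carry at most $\log2$ of information about $\sigma_i$ in total. By Pinsker's inequality, the squared covariance of two signs is at most twice their mutual information. The chain rule therefore gives the pinning bound
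\[\frac1{n^2}\sum_{i,j}\E\Cov(\sigma_i,\sigma_j\mid\mathcal G)^2\le\frac{2\log2}{\sqrt n}.\]
Let $\hat\mu$ be the empirical distribution of the numbers $\E(\sigma_v\mid\mathcal G)$. It is random and need not be symmetric. The function $\ell$ is convex, and Lipschitz on $[-|\theta|,|\theta|]$. So \eqref{dt} and the pinning bound imply
\begin{equation}\label{pinned}
\partial_tK(t,\nu)\le\tfrac12\,\E B(\hat\mu,\hat\mu)+o(1).
\end{equation}

Let $\hat{\mathcal Z}$ be $\mathcal Z$ with the sum restricted to labelings that match the revealed labels. Let $\hat{\mathcal Z}_y$ be the same quantity after further marks with measure $\zeta[y]$ are added. Applying \eqref{deriv} and its monotonicity conditionally on $\mathcal G$ gives
\[\zeta B([y],\hat\mu)\le n^{-1}\E(\log\hat{\mathcal Z}_y\mid\mathcal G)-n^{-1}\log\hat{\mathcal Z}.\]
Restricting the sum decreases each logarithm. The mean decrease is a conditional entropy of the revealed labels, which is $O(\sqrt n)$. By \eqref{fe}, the right side therefore differs from $\Delta_y$ by $o(1)$ in $L^1$.

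Now define
\[W=\sup_{y\in[-1,1]}\big(B([y],\hat\mu)-B([y],\rho)-\epsilon\big)_+.\]
Since $|\rho|\le1$, the expression in parentheses is uniformly Lipschitz in $y$. Use \eqref{incr} on a finite grid of $y$, let $n\to\infty$, and then let $\zeta$ and the mesh tend to zero. This shows that $\E W\to0$. Integrating the bound that defines $W$, first against $\hat\mu$ and then against $\rho$, gives
\[B(\hat\mu,\hat\mu)\le B(\hat\mu,\rho)+\epsilon+W\le B(\rho,\rho)+2(\epsilon+W).\]
By \eqref{pinned}, $\partial_tK(t,\nu)\le\frac12B(\rho,\rho)+\epsilon+o(1)$. If $t>0$, however, maximality requires $\partial_tK(t,\nu)\ge\frac12B(\rho,\rho)+2\epsilon$. Hence $t=0$ for all large $n$.

\emph{Step 4: only marks remain.} At $t=0$, inequality \eqref{contract} applies with $q=\mu_2$ and $x=\theta^2T\rho_2$. By \eqref{close}, $x\le\theta^2Tq+O(\sqrt\epsilon)$. It follows that
\[q\le2(\theta^2T\chi-1)_++O(\epsilon^{1/4})+o(1).\]
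The monotonicity in \eqref{deriv}, along the segment from $0$ to $\nu$, gives $K(0,\nu)\le B(\nu,\mu)\le xq$. Therefore
\[K(t_1,0)-2\epsilon t_1=\Psi(t_1,0)\le\Psi(0,\nu)\le xq\le\theta^2Tq^2+O(\sqrt\epsilon).\]
Let $n\to\infty$, then $\epsilon\to0$, and then $T\downarrow t_1$.
\end{proof}

\textbf{Conclusion.} The claim is trivial if $\lambda\chi\ge2$. Otherwise take $u$ with $(\lambda\chi-1)_+<u\le1$, and set $t_1=(1+2u)/(\theta^2\chi)$. Then $t_1-d\ge u/(\theta^2\chi)$. Since $K$ is nonnegative and convex in $t$, Lemma \ref{kl} gives
\[\partial_tK(d,0)\le\frac{K(t_1,0)}{t_1-d}\le48\,\theta^2u+o(1).\]
By \eqref{dt} and the lower bound on $\ell$, the posterior given the weak ties satisfies $n^{-2}\sum_{i,j}\E\langle\sigma_i\sigma_j\rangle^2\le384u+o(1)$. For any estimator, Cauchy--Schwarz now gives
\[\E(\hat\sigma^T\sigma/n)^2=\frac1{n^2}\,\E\sum_{i,j}\hat\sigma_i\hat\sigma_j\langle\sigma_i\sigma_j\rangle\le20\sqrt u+o(1).\]
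Let $u\downarrow(\lambda\chi-1)_+$. For the model \eqref{sbm}, this proves the bound with $c'=20/p_0$. \qed

\subsection{Proof of Proposition \ref{parity}}
Divide the nodes into blocks of size $2^k$, giving independent labels to any nodes left over. Identify each block with $\mathbb F_2^k$, and set $\sigma_i=(-1)^{\psi(i)}$, where $\psi$ is an independent uniform affine function for each block. The labels are pairwise independent, so $C=I$, and their law is invariant under negation. There are $O(2^{(k+1)n/2^k})$ possible labelings.

Let $Z$ be the matrix of a single batch containing all the weak ties. Given $\sigma$, for any labeling $\sigma'$ the variable $\sigma'^TZ\sigma'$ has mean $\lambda(\sigma^T\sigma')^2/n$. By Bernstein's inequality, it deviates by more than $\lambda n/4$ with probability at most $2e^{-cn}$, where $c>0$ depends only on $a$ and $b$. For large fixed $k$, a union bound covers all possible labelings. So with probability tending to one, the possible labeling $\sigma'$ that maximizes $\sigma'^TZ\sigma'$ satisfies $(\sigma^T\sigma')^2\ge n^2/2$. \qed

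\end{document}
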